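# A Polynomial Statistical–Computational Gap in Mixed Effects Envelope Models, Assuming Sparse LPN Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed effects envelope model improves the estimation of fixed effects while leaving the covariance of the random effects unrestricted. We ask whether this improvement can be computed in high dimensions. Consider balanced normal data with $r$ responses, $r$ predictors carrying random slopes, a one-dimensional envelope and Kullback–Leibler loss. Given order $r^2$ subjects, exhaustive search reduces the loss from about $r^2$ to $O(r\log r)$ for every random effects covariance. A convex program reduces it to $O(r)$ when the covariance of the subject-level slopes is separable. We prove that, without separability, every polynomial-time estimator has worst-case loss at least $r^{1+\gamma}$ for a constant $\gamma>0$. This assumes the hardness of sparse learning parity with noise (LPN), with four variables per equation, over a large prime field. The bound holds for any polynomial number of subjects, for estimators that know both covariance matrices, and for outputs of any rank. The hard instances have spherical within-subject errors. Under sparse LPN with more equations, a polynomial gap also occurs with one predictor, a random intercept, distinct error eigenvalues and envelope dimension $\lfloor\sqrt r\rfloor$.

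**Keywords:** Envelope method, mixed effects model, efficiency gain, reduced-rank regression, computational lower bound.

## 1 Introduction

### 1.1 Literature review

Cook, Li and Chiaromonte (2010) showed that a multivariate regression can be estimated more efficiently when its coefficients lie in a small reducing subspace of the error covariance. Cook, Forzani and Zhang (2015) combined this idea with a rank constraint. Su et al. (2016) and Kwon and Zou (2023) treated high-dimensional problems with independent observations.

Shi, Ma and Liu (2021) carried envelopes to longitudinal data. Their envelope reduces only the within-subject covariance, so the covariance of the random effects is arbitrary. They proved an efficiency gain in fixed dimension and left high dimensions open. Their estimator runs an EM algorithm around the one-direction algorithm of Cook and Zhang (2016). The gain is a property of the global maximizer of a nonconvex likelihood. It is therefore natural to ask whether any feasible procedure attains it as the dimension grows.

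Hardness of optimization does not answer this question. Weighted rank-one approximation is NP-hard (Gillis and Glineur, 2011), and related results hold for matrix completion (Hardt et al., 2014). These results concern worst-case data and low-rank outputs, whereas an estimator sees data from the model and may return any matrix.

The same distinction arises in sparse regression. The lower bounds of Zhang, Wainwright and Jordan (2014), Gupte, Vafa and Vaikuntanathan (2024) and Lin, Mirrokni and Woodruff (2026) restrict the sparsity of the output. Buhai, Ding and Tiegel (2024) and Kelner et al. (2024) removed that restriction under a conjecture on negatively spiked sparse principal components. None of these results applies to a single envelope direction.

In this paper, we show that under sparse LPN every polynomial-time estimator loses a power of the dimension, even when the envelope has dimension one. To our knowledge, no such bound was known for rank-one matrix estimation in correlated normal noise with unrestricted output.

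The proof constructs a real linear map that sends a hidden $r\times r$ matrix of rank one to more than $r^{1+\gamma}$ bits. These bits cannot be predicted efficiently from the map. Several families of real quadratic generators are known to be insecure (Barak et al., 2019). The security of ours follows by reduction, and we borrow three ideas:

- Pseudorandomness can rule out learners with unrestricted output, as in Daniely (2016).
- A small difference modulo $Q$ is usually also a difference over the integers, as used by Boyle, Kohl and Scholl (2019).
- Sparse errors can be stored in low-rank factors, as in Jain, Lin and Sahai (2021).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. For a matrix $b$, let $\|b\|_H^2=\mathrm{vec}(b)^TH\,\mathrm{vec}(b)$. The condition number of $V$ is $\mathrm{cond}(V)$. The letter $C$ denotes absolute constants.

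Polynomial-time algorithms may be randomized, and they read inputs rounded to polynomially many bits. Sample sizes and designs are assumed computable in polynomial time. As is customary (Ma and Wu, 2015), reductions are described with exact normal variables. The covariance matrices involved and their inverses have polynomially bounded norms, so polynomially many bits reproduce the law of the rounded inputs up to $o(1)$ in total variation.

### 1.3 Organization of the paper

Section 2 gives the model and two benchmarks. Section 3 states the hardness conditions, illustrates the construction and gives the lower bounds. Section 4 is a discussion. All proofs are in the Supplementary Material.

## 2 Preliminary

### 2.1 Mixed effects envelope model

For subjects $i=1,\dots,n$ and visits $j=1,\dots,J$, let
$$Y_{ij}=\alpha+\beta X_{ij}+b_iZ_{ij}+\varepsilon_{ij},\qquad \beta\in\mathbb R^{r\times p},\tag{1}$$
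where $\mathrm{vec}(b_i)\sim N(0,\Sigma_b)$ and $\varepsilon_{ij}\sim N(0,\Sigma_\varepsilon)$ are all independent.

The envelope is the smallest reducing subspace of $\Sigma_\varepsilon$ that contains $\mathrm{span}(\beta)$. Its dimension $u$ is at least $\mathrm{rank}(\beta)$, with equality when $\Sigma_\varepsilon=I_r$. If $p=1$ and $\Sigma_\varepsilon$ is diagonal with distinct entries, then $u$ is the number of nonzero entries of $\beta$.

We use two balanced designs.

*Design I (random slopes).* Here $X_{ij}=Z_{ij}=x_j$, with $\sum_jx_j=0$ and $\sum_jx_jx_j^T=I_p$. The subject-level slopes $B_i=\sum_jY_{ij}x_j^T$ satisfy
$$\mathrm{vec}(B_i)\sim N\{\mathrm{vec}(\beta),V\},\qquad V=\Sigma_b+I_p\otimes\Sigma_\varepsilon .$$
The standard estimator is $\widetilde\beta=n^{-1}\sum_iB_i$. The sample covariance $\widehat V$ of the $\mathrm{vec}(B_i)$ is independent of $\widetilde\beta$.

*Design II (random intercept).* Here $p=1$, $X_{ij}=x_i$ and $Z_{ij}=1$, with $\sum_ix_i=0$ and $\sum_ix_i^2=n$. The standard estimator is $\widetilde\beta=n^{-1}\sum_ix_i\bar Y_i$, and we put $V=\Sigma_b+\Sigma_\varepsilon/J$.

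In both designs, $\mathrm{vec}(\widetilde\beta)\sim N\{\mathrm{vec}(\beta),V/n\}$. The residuals $Y_{ij}-\widetilde\beta X_{ij}$ are independent of $\widetilde\beta$, and their law does not depend on $\beta$. We use the loss
$$L(b)=n\|b-\beta\|_{V^{-1}}^2,$$
which is twice the Kullback–Leibler divergence caused by replacing $\beta$ with $b$. The standard estimator has $L(\widetilde\beta)\sim\chi^2_{rp}$.

### 2.2 The gain with unlimited computation

Let $D(b)=n\|\widetilde\beta-b\|_{\widehat V^{-1}}^2$. Minimizing $D$ under the rank constraint gives a loss of the order of the number of free coefficients, up to a logarithm, for every $\Sigma_b$.

**Proposition 1.** Under Design I, suppose that $n>64rp$ and that the envelope has dimension at most $u$, where $u\ge1$. With probability at least $1-6e^{-(r+p)/2}$, every $b$ of rank at most $u$ with $D(b)\le D(\beta)+\Lambda$, $\Lambda\ge0$, satisfies
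$$L(b)\le Cu(r+p)\log(2rp)+4\Lambda .$$
In particular, the minimizer of $D$ over rank at most $u$ satisfies this bound with $\Lambda=0$. If $V$ is used in place of $\widehat V$, the condition on $n$ is not needed.

### 2.3 A special case in which the gain is computable

Let $A\in\mathbb R^{r\times r}$ and $B\in\mathbb R^{p\times p}$ be positive definite matrices computed from $\widehat V$. Change coordinates by $b\mapsto A^{-1/2}bB^{-1/2}$, which preserves ranks and losses. Let $\kappa$ be the condition number of $V$ in the new coordinates.

In those coordinates, let $\check\beta$ be the rank-$u$ truncated singular value decomposition of $\widetilde\beta$, and define
$$\widehat\beta_{\rm cvx}=\arg\min_b\big\{D(b)+2\lambda\|b-\check\beta\|_*\big\},\qquad \lambda=2(\sqrt r+\sqrt p)\,(2n\|\widehat V^{-1}\|)^{1/2}.$$
This convex program can be solved in polynomial time.

**Proposition 2.** Under the assumptions of Proposition 1, with probability at least $1-6e^{-(r+p)/2}$,
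$$L(\widehat\beta_{\rm cvx})\le512\,u(r+p)\sqrt\kappa .$$
If $V$ is a Kronecker product of a $p\times p$ and an $r\times r$ matrix, and $A,B$ are the two partial traces of $\widehat V$, then $\kappa\le16$ on the same event.

The classic envelope model has $\Sigma_b=0$ and $V=I_p\otimes\Sigma_\varepsilon$, so the rate $u(r+p)$ is computable there. A polynomial loss over this rate can occur only when the random slopes make $V$ far from separable.

## 3 Limits of polynomial-time envelope estimation

### 3.1 Conditions

Let $Q$ be a prime. Draw $a_1,\dots,a_M$ independently and uniformly from the vectors in $\mathbb F_Q^d$ with four nonzero coordinates. We observe $(a_l,c_l)_{l\le M}$ under one of two laws.

- *Planted.* Here $c_l=a_l^Ts+e_l$, where $s$ is uniform on $\mathbb F_Q^d$. Independently, each $e_l$ is zero with probability $1-\eta$ and is otherwise uniform on $\mathbb F_Q$.
- *Null.* The $c_l$ are independent and uniform on $\mathbb F_Q$.

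Call the problem *hard* if, for every polynomial-time test, the difference between its acceptance probabilities under the two laws tends to zero as $d\to\infty$.

**Condition A$(\delta)$**, for $0<\delta\le1/2$. The problem is hard when $\eta=d^{-\delta}$, $Q$ is the least prime not below $d^\delta$, and $M=\lceil d^{1+3\delta/2}\rceil$.

**Condition B$(\delta)$**, for $0<\delta<1/3$. The problem is hard when $\eta=d^{-\delta}$, $Q$ is the least prime not below $d$, and $M=\lceil d^{2+\delta}\rceil$.

These are sparse LPN assumptions. The binary version goes back to Alekhnovich (2003), and versions over large fields are used by Applebaum et al. (2017) and Dao et al. (2023). Our main result needs Condition A for just one $\delta$, which may be arbitrarily small, so that the equations only slightly outnumber the unknowns.

Condition B is a more demanding assumption, because the binary problem becomes easy at about $d^2$ equations. It remains below the threshold of about $d^2Q$ equations for spectral methods over $\mathbb F_Q$, for which Kocurek and Manohar (2025) give sum-of-squares evidence.

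### 3.2 Illustration

Take $Q=7$ and the equation $s_1+2s_2+3s_3+s_4=c$. If $s=(3,1,4,5)$, then $c=1$. To hide the bit $\mu=1$, publish $c+\mu=2$ and consider the two integers
$$(s_1+2s_2)\bmod7=5,\qquad(2-3s_3-s_4)\bmod7=6 .$$
Their ordinary difference is $\mu$. This fails only if the equation is noisy or the first integer equals $Q-1$. Both events are rare when $Q$ is large and $\eta$ is small.

Each integer depends on only two unknowns. It is therefore a linear function of the rank-one matrix $oo^T$, where $o$ lists the indicators $1(s_i=t)$. So the hidden bit is a real linear function of a rank-one matrix, with no reduction modulo $Q$ left to perform. The rare failures are repaired by lengthening the two factors of that matrix.

We then choose $\Sigma_b$ so that these linear functions are the directions in which the data are precise. An estimator with small loss must recover most of the hidden bits.

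### 3.3 Efficiency gain with random slopes

Consider Design I with $p=r$, $\alpha=0$ and $\Sigma_\varepsilon=I_r$. Let $\mathcal P_r$ be the set of pairs $(\beta,\Sigma_b)$ such that the envelope has dimension one, $\Sigma_b$ is positive definite, and $\mathrm{cond}(V)\le2r^{10}$.

**Theorem 1.** Assume Condition A$(\delta)$, and let $0<\gamma<\delta/(2+2\delta)$. Let $n$ and $J$ be bounded by polynomials in $r$. Every polynomial-time estimator $\widehat\beta\in\mathbb R^{r\times r}$, even one that is given $\alpha$, $\Sigma_\varepsilon$ and $\Sigma_b$, satisfies
$$\inf_{(\beta,\Sigma_b)\in\mathcal P_r}P\{L(\widehat\beta)\le r^{1+\gamma}\}\longrightarrow0\qquad(r\to\infty).$$

When $n>64r^2$, exhaustive search has loss at most $Cr\log r$ with probability tending to one, uniformly over $\mathcal P_r$. It does not need to know the covariances. The gap is therefore a power of $r$. Under Condition A$(1/2)$, the lower bound holds with every exponent below $7/6$.

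The theorem covers any EM algorithm with polynomially many polynomial-time iterations and restarts, as well as convex relaxations and samplers run for polynomial time. It also shows that the likelihood cannot be maximized even roughly.

**Corollary.** In the setting of Theorem 1, consider the log-likelihood of $\beta$ at the true $\alpha,\Sigma_\varepsilon,\Sigma_b$. Take any polynomial-time algorithm that returns a matrix of rank at most one. The infimum over $\mathcal P_r$ of the probability that it comes within $r^{1+\gamma}$ of the maximum over such matrices tends to zero.

### 3.4 Efficiency gain with a random intercept

A gap also occurs without random slopes, and with an error covariance whose eigenvectors are well identified. Consider Design II with $\alpha=0$, $\Sigma_\varepsilon=\mathrm{diag}(1,\dots,r)$ and $u=\lfloor\sqrt r\rfloor$. Let $\mathcal P'_r$ be the set of pairs $(\beta,\Sigma_b)$ with envelope dimension at most $u$, $\Sigma_b$ positive definite, and $\mathrm{cond}(V)\le2r^{10}$.

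**Theorem 2.** Assume Condition B$(\delta)$, and let $0<\gamma<\delta/2$. Let $n$ and $J$ be bounded by polynomials in $r$. Every polynomial-time estimator, even one that is given $\alpha$, $\Sigma_\varepsilon$ and $\Sigma_b$, satisfies
$$\inf_{(\beta,\Sigma_b)\in\mathcal P'_r}P\{L(\widehat\beta)\le u^{1+\gamma}\}\longrightarrow0 .$$

With the covariances known, the envelope maximum likelihood estimator is least squares over $u$-sparse vectors, with design matrix $\sqrt n\,V^{-1/2}$ and standard normal noise. For every design matrix, its loss is at most $Cu\log r$ with probability tending to one (Raskutti, Wainwright and Yu, 2011).

The gap in Theorem 2 is smaller than the nearly quadratic gap of Buhai et al. (2024) and Kelner et al. (2024) for sparse regression. It rests on an LPN assumption in place of their conjecture.

## 4 Discussion

Leaving $\Sigma_b$ unrestricted makes the mixed effects envelope model flexible. Under the stated conditions, it also places a polynomial factor of the efficiency gain beyond the reach of polynomial-time estimators. Proposition 2 identifies a remedy under Design I: approximate separability is enough to make the gain computable.

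The lower bounds are conditional and worst-case, and they concern Kullback–Leibler loss. The hard covariances are ill conditioned, and the hard coefficients are small relative to the largest directions of between-subject variation. The results therefore do not conflict with the fixed-parameter asymptotics of Shi et al. (2021).

We have not determined the best polynomial-time exponent. For $u=1$ and $p=r$, Theorem 1 reaches at most $7/6$, whereas the standard estimator has exponent $2$. The low-degree bounds of Hsieh and Kothari (2022) for random quadratic systems suggest that $2$ may be the answer. It also remains open whether binary LPN suffices, and whether a gap at $u=1$ persists with only a few random slopes.

## References

Alekhnovich, M. (2003). More on average case vs approximation complexity. *FOCS*.

Applebaum, B., Damgård, I., Ishai, Y., Nielsen, M., and Zichron, L. (2017). Secure arithmetic computation with constant computational overhead. *CRYPTO*.

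Barak, B., Hopkins, S., Jain, A., Kothari, P., and Sahai, A. (2019). Sum-of-squares meets program obfuscation, revisited. *EUROCRYPT*.

Boyle, E., Kohl, L., and Scholl, P. (2019). Homomorphic secret sharing from lattices without FHE. *EUROCRYPT*.

Buhai, R.-D., Ding, J., and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

Cook, R., Forzani, L., and Zhang, X. (2015). Envelopes and reduced-rank regression. *Biometrika*, 102:439–456.

Cook, R., Li, B., and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statistica Sinica*, 20:927–960.

Cook, R. and Zhang, X. (2016). Algorithms for envelope estimation. *Journal of Computational and Graphical Statistics*, 25:284–300.

Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. *STOC*.

Dao, Q., Ishai, Y., Jain, A., and Lin, H. (2023). Multi-party homomorphic secret sharing and sublinear MPC from sparse LPN. *CRYPTO*.

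Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, volume 1.

Gillis, N. and Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications*, 32:1149–1165.

Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148.

Gupte, A., Vafa, N., and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. arXiv:2402.14645.

Hardt, M., Meka, R., Raghavendra, P., and Weitz, B. (2014). Computational limits for matrix completion. *COLT*.

Hsieh, J.-T. and Kothari, P. (2022). Algorithmic thresholds for refuting random polynomial systems. *SODA*.

Jain, A., Lin, H., and Sahai, A. (2021). Indistinguishability obfuscation from well-founded assumptions. *STOC*.

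Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Kocurek, N. and Manohar, P. (2025). Spectral refutations of semirandom $k$-LIN over larger fields. *APPROX/RANDOM*.

Koltchinskii, V., Lounici, K., and Tsybakov, A. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *The Annals of Statistics*, 39:2302–2329.

Kwon, O.-R. and Zou, H. (2023). Enhanced response envelope via envelope regularization. arXiv:2301.04625.

Lin, H., Mirrokni, V., and Woodruff, D. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *The Annals of Statistics*, 43:1089–1116.

Raskutti, G., Wainwright, M., and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57:6976–6994.

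Shi, Y., Ma, L., and Liu, L. (2021). Mixed effects envelope models. arXiv:2103.13221.

Su, Z., Zhu, G., Chen, X., and Yang, Y. (2016). Sparse envelope model: efficient estimation and response variable selection in multivariate linear regression. *Biometrika*, 103:579–593.

Zhang, Y., Wainwright, M., and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

## Supplementary Material

### Proof of Proposition 1

Put $N=rp$, $H=nV^{-1}$, $\widehat H=nV^{-1}$ if $V$ is used and $\widehat H=n\widehat V^{-1}$ otherwise, and $\xi=\mathrm{vec}(\widetilde\beta-\beta)$.

For $m\ge N$, the singular values of an $m\times N$ standard normal matrix are within $\sqrt N+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Taking $m=n-1\ge64N$ and $t=\sqrt N$ shows that
$$H/2\preceq\widehat H\preceq2H\tag{2}$$
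fails with probability at most $2e^{-N/2}$. Condition on a value of $\widehat H$ satisfying (2). Then $\zeta=\widehat H^{1/2}\xi$ is centered normal with covariance at most $2I_N$.

Let $\mathcal T$ be the set of unit vectors proportional to $\widehat H^{1/2}\mathrm{vec}(\Delta)$ with $\mathrm{rank}(\Delta)\le2u$. Write $\Delta=U_1U_2^T$ with $k=2u(r+p)$ real parameters, and put $z=\widehat H^{1/2}\mathrm{vec}(U_1U_2^T)$. Consider the $P=N(N+1)$ polynomials
$$z_i,\qquad N^2z_i^2-j^2\|z\|^2\qquad(1\le i,j\le N),$$
which have degree at most four in the parameters.

By Warren's theorem, in the form of Goldberg and Jerrum (1995), these polynomials have at most $(32eP/k)^k$ sign patterns, zeros included, when $P\ge k$. Otherwise they have at most $3^k$. Two elements of $\mathcal T$ with the same pattern differ by at most $1/N$ in every coordinate. Hence $\mathcal T$ has an $N^{-1/2}$-net $\mathcal N$ with $\log|\mathcal N|\le Ck\log(2N)$.

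Except with probability $e^{-(r+p)}+e^{-N/2}$, a union bound and the inequality $\|\zeta\|^2\le8N$ give
$$W:=\sup_{t\in\mathcal T}t^T\zeta\le2(\log|\mathcal N|+r+p)^{1/2}+\sqrt8\le C\{u(r+p)\log(2N)\}^{1/2}.$$
For $\Delta=b-\beta$, the assumption $D(b)\le D(\beta)+\Lambda$ gives
$$\|\Delta\|_{\widehat H}^2\le2W\|\Delta\|_{\widehat H}+\Lambda .$$
Thus $L(b)\le2\|\Delta\|_{\widehat H}^2\le8W^2+4\Lambda$. Since $N\ge r+p-1$, the total failure probability is at most $6e^{-(r+p)/2}$. ∎

### Proof of Proposition 2

Work in the new coordinates, conditionally on $\widehat V$ satisfying (2). Put $m=\sqrt r+\sqrt p$.

A centered normal $r\times p$ matrix whose entries have joint covariance at most $\sigma^2I$ has operator norm at most $2\sigma m$, except with probability $e^{-m^2/2}$. Indeed, adding independent noise and applying Jensen's inequality bounds its expected norm by $\sigma m$, and Gaussian concentration gives the tail.

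Let $S$ be the matrix with $\mathrm{vec}(S)=\widehat H\xi$. The covariance of this vector is at most $2\widehat H$. Therefore, except with probability $2e^{-m^2/2}$,
$$\|\widetilde\beta-\beta\|\le2m\lambda_{\min}(H)^{-1/2},\qquad\|S\|\le\lambda\le4m\|H\|^{1/2}.$$
The matrix $\check\beta-\beta$ has rank at most $2u$ and operator norm at most $2\|\widetilde\beta-\beta\|$. Hence
$$\|\check\beta-\beta\|_*\le8um\lambda_{\min}(H)^{-1/2}.$$

Let $\Delta=\widehat\beta_{\rm cvx}-\beta$. As in the slow-rate argument of Koltchinskii, Lounici and Tsybakov (2011), comparing the objective at $\widehat\beta_{\rm cvx}$ and at $\beta$ gives
$$\|\Delta\|_{\widehat H}^2\le2\lambda\|\Delta\|_*+2\lambda\|\beta-\check\beta\|_*-2\lambda\|\widehat\beta_{\rm cvx}-\check\beta\|_*\le4\lambda\|\beta-\check\beta\|_* .$$
It follows that $L(\widehat\beta_{\rm cvx})\le256um^2\sqrt\kappa\le512u(r+p)\sqrt\kappa$.

Finally, partial traces preserve the positive semidefinite order. If $V=B_0\otimes A_0$, then by (2) the matrices $A$ and $B$ lie between one half and twice $\mathrm{tr}(B_0)A_0$ and $\mathrm{tr}(A_0)B_0$, respectively. Hence $\kappa\le16$. ∎

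### Three lemmas

The first lemma hides bits in quadratic forms. Under both conditions, $1/Q\le\eta$. Index the coordinates of $\mathbb R^{dQ}$ by pairs $(i,t)\in\{1,\dots,d\}\times\mathbb F_Q$. In the planted case, define $o\in\mathbb R^{dQ}$ by $o_{(i,t)}=1(s_i=t)$.

**Lemma 1.** From $(a_l,c_l)_{l\le M}$, one can generate in polynomial time independent fair bits $\mu_1,\dots,\mu_M\in\{0,1\}$ and $dQ\times dQ$ matrices $G_1,\dots,G_M$, with $\|G_l\|_F^2\le2Q^4$, that have the following properties.

(a) Under the null law, $(G_l)_{l\le M}$ is independent of $\mu$.

(b) Under the planted law, the defects $w_l=\mu_l-o^TG_lo$ satisfy $|w_l|\le Q$. They vanish outside a random set that contains each $l$ independently with probability at most $2\eta$.

*Proof.* Draw the $\mu_l$ and uniform shifts $\rho_l\in\mathbb F_Q$ independently. Fix $l$. Let $i_1<\dots<i_4$ be the support of $a_l$, with coefficients $a_{l1},\dots,a_{l4}$. Write $[t]$ for the representative of $t\in\mathbb F_Q$ in $\{0,\dots,Q-1\}$, and define
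$$f_l(t,t')=[\rho_l+a_{l1}t+a_{l2}t'],\qquad f_l'(t,t')=[\rho_l+c_l+\mu_l-a_{l3}t-a_{l4}t'].$$
For all $t,t'$, give $G_l$ the entry $-f_l(t,t')$ at position $((i_1,t),(i_2,t'))$ and the entry $f_l'(t,t')$ at position $((i_3,t),(i_4,t'))$. All other entries are zero. The norm bound is immediate.

The matrices depend only on the triples $(a_l,\rho_l,c_l+\mu_l)$. Under the null law these are jointly independent of $\mu$, which proves (a).

Under the planted law,
$$o^TG_lo=f_l'(s_{i_3},s_{i_4})-f_l(s_{i_1},s_{i_2}),$$
so $|w_l|\le Q$. If $e_l=0$, this difference is congruent to $\mu_l$ modulo $Q$. If also $f_l(s_{i_1},s_{i_2})\ne Q-1$, it equals $\mu_l$.

Given $s$ and the $a_l$, the exceptional event for index $l$ depends only on $(e_l,\rho_l)$. Its probability is the same for all values of the conditioning variables and is at most $\eta+1/Q\le2\eta$. This proves (b). ∎

The second lemma turns noisy linear measurements into longitudinal data.

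**Lemma 2.** Fix either design and a matrix $\Sigma_\varepsilon$ with $\|\Sigma_\varepsilon\|\le r$, and put $\sigma=2r^3$. Let $F\in\mathbb R^{M\times rp}$ satisfy $\|F\|\le r^2$. From $F$ one can compute a positive definite $\Sigma_b$ with $\mathrm{cond}(V)\le2r^{10}$. From $F$ and any $y\in\mathbb R^M$ one can generate a data set. Both steps take polynomial time, and they have the following property.

Suppose that $y\sim N(F\theta,I_M)$ with $\|\theta\|\le r^2$. Then the law of the data set is within $1/r$ in total variation of model (1) with $\alpha=0$ and $\mathrm{vec}(\beta)=\sigma\theta/\sqrt n$. Moreover, for every $b$,
$$L(b)\ge\big\|F\{\sqrt n\,\mathrm{vec}(b)/\sigma\}-F\theta\big\|^2.\tag{3}$$

*Proof.* Put $H_0=F^TF+r^{-6}I$ and $V=\sigma^2H_0^{-1}$. The eigenvalues of $H_0$ lie in $[r^{-6},2r^4]$, so $\mathrm{cond}(V)\le2r^{10}$ and $V\succeq2r^2I$. Take $\Sigma_b=V-I_p\otimes\Sigma_\varepsilon$ under Design I and $\Sigma_b=V-\Sigma_\varepsilon/J$ under Design II. Both are positive definite. Inequality (3) follows from $H_0\succeq F^TF$.

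Draw $g_0\sim N(0,I_{rp})$ and set
$$z=H_0^{-1}(F^Ty+r^{-3}g_0).$$
If $g_0$ were replaced by $g_0+r^{-3}\theta$, then $z$ would have law $N(\theta,H_0^{-1})$ exactly. This replacement changes the law by at most $r^{-3}\|\theta\|\le1/r$ in total variation. So the matrix $\beta^*$ with $\mathrm{vec}(\beta^*)=\sigma z/\sqrt n$ has, within $1/r$, the law of the standard estimator.

Independently, generate data $Y^\circ$ from (1) with $\alpha=0$, $\beta=0$ and these covariances. Let $\widetilde\beta^\circ$ be its standard estimate, and return
$$Y_{ij}=Y^\circ_{ij}-\widetilde\beta^\circ X_{ij}+\beta^*X_{ij}.$$
In model (1), the residuals are independent of the standard estimator and their law is free of $\beta$. The returned data therefore have the stated law. ∎

The third lemma says that independent bits cannot be recovered from a noisy copy.

**Lemma 3.** Let $\mu\in\{0,1\}^M$ be uniform, and let $y=\mu+g$ with independent $g\sim N(0,I_M)$. If $\widehat\mu$ is a function of $y$ and of variables independent of $(\mu,g)$, then
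$$P(\|\widehat\mu-\mu\|^2\le M/100)\le e^{-M/100}.$$

*Proof.* Given $y$ and the other variables, the $\mu_l$ are independent, with posterior odds $e^{y_l-1/2}$. When $y_l\in[0,1]$, both values of $\mu_l$ have posterior probability above $1/3$. One of them is at distance at least $1/2$ from $\widehat\mu_l$. Hence the conditional expectation of $e^{-(\widehat\mu_l-\mu_l)^2}$ is at most
$$1-\tfrac13(1-e^{-1/4})\,1(y_l\in[0,1]).$$
The $y_l$ are independent and $P(y_l\in[0,1])>1/3$. Therefore
$$E\,e^{-\|\widehat\mu-\mu\|^2}\le\{1-(1-e^{-1/4})/9\}^M\le e^{-M/50},$$
and Markov's inequality completes the proof. ∎

### Proof of Theorem 1

*Step 1: dimensions.* Put $h=\lceil d^{\delta/2}\rceil$, $K=\lceil M/h^2\rceil$, $T=\lceil\log d\rceil$ and
$$r_0(d)=dQ+KhT.$$
Bertrand's postulate gives $Q=O(d^\delta)$, so $d^{1+\delta}\le r_0(d)\le Cd^{1+\delta}\log d$.

For large $r$, let $d=d(r)$ be the largest integer with $r_0(d)\le r$. Then $r\le Cd^{1+\delta}\log d$. Consequently, $M$ is at least a constant multiple of
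$$(r/\log r)^{(1+3\delta/2)/(1+\delta)}=(r/\log r)^{1+\delta/(2+2\delta)}.$$
In particular, $r^{1+\gamma}\le M/100$ for large $r$.

*Step 2: a rank-one representation of all the bits.* Apply Lemma 1. Place the indices $1,\dots,M$, in a fixed order, in the cells of $K$ arrays of size $h\times h$.

Index the first $dQ$ coordinates of $\mathbb R^r$ as before. Index the next $KhT$ coordinates by triples $(k,t,i)$ with $k\le K$, $t\le T$ and $i\le h$. For $\Theta\in\mathbb R^{r\times r}$, let $\Theta_{11}$ be its leading $dQ\times dQ$ block. If $l$ occupies cell $(i,j)$ of array $k$, define row $l$ of $F$ by
$$\{F\,\mathrm{vec}(\Theta)\}_l=\mathrm{tr}(G_l^T\Theta_{11})+\sum_{t=1}^T\Theta_{(k,t,i),(k,t,j)}.$$
Thus $F$ depends on the instance only through the $G_l$. For large $r$ we have $M\le d^2$, $Q^2\le Cd$ and $dQ\le r$. Therefore
$$\|F\|^2\le M(2Q^4+T)\le r^4 .$$

Now consider the planted law. Let $W_k$ be the $k$th array filled with the defects $w_l$, with zeros in unused cells. By Lemma 1(b), its number of nonzero entries is bounded by a sum of independent indicators with mean at most $2\eta h^2\le8$. This number exceeds $T$ with probability at most $(8e/T)^T$, which is smaller than any fixed power of $1/d$ for large $d$.

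By a union bound, with probability $1-o(1)$ every array has at most $T$ nonzero entries. On this event,
$$W_k=\sum_{t=1}^T\phi_{kt}\psi_{kt}^T,\qquad\phi_{kt},\psi_{kt}\in\mathbb R^h,$$
where each term carries one nonzero entry or is zero. We may take the entries of $\phi_{kt}$ bounded by $Q$ and those of $\psi_{kt}$ bounded by $1$.

Let $v\in\mathbb R^r$ consist of $o$, followed by all the $\phi_{kt}$, followed by zeros. Define $v'$ in the same way with the $\psi_{kt}$. The matrix $\Theta=vv'^T$ has rank one, and $\|\Theta\|_F\le rQ\le r^2$. For every $l$,
$$\{F\,\mathrm{vec}(\Theta)\}_l=o^TG_lo+w_l=\mu_l.\tag{4}$$

*Step 3: the test.* Suppose that the conclusion fails for an estimator $\widehat\beta$. Then there is $\epsilon>0$ such that, for infinitely many $r$, the probability of $L(\widehat\beta)\le r^{1+\gamma}$ is at least $\epsilon$ throughout $\mathcal P_r$.

Given an instance with $d$ unknowns, do the following for each of the polynomially many $r$ with $d(r)=d$.

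1. Generate $\mu$ and $F$ as above, and draw $y\sim N(\mu,I_M)$.
2. Apply Lemma 2 to $(F,y)$, with $\Sigma_\varepsilon=I_r$.
3. Run the estimator on the resulting data and covariances, and set $\widehat\mu=F\{\sqrt n\,\mathrm{vec}(\widehat\beta)/\sigma\}$.

Accept if $\|\widehat\mu-\mu\|^2\le M/100$ for at least one $r$. This test runs in polynomial time.

Under the null law, $F$ is independent of $\mu$ by Lemma 1(a), and the estimator has access to $\mu$ only through $y$. Lemma 3 and a union bound over $r$ show that the acceptance probability tends to zero.

Under the planted law, take one of the infinitely many successful values of $r$. Condition on $(F,\mu,\Theta)$, on the event of Step 2. By (4), $y\sim N\{F\,\mathrm{vec}(\Theta),I_M\}$. By Lemma 2, the data are within $1/r$ of model (1) with $\beta=\sigma\Theta/\sqrt n$.

This $\beta$ has rank one and $\Sigma_\varepsilon=I_r$, so $(\beta,\Sigma_b)\in\mathcal P_r$. With conditional probability at least $\epsilon-1/r$, inequality (3) and Step 1 give
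$$\|\widehat\mu-\mu\|^2\le L(\widehat\beta)\le r^{1+\gamma}\le M/100 .$$
The test thus accepts with probability at least $\epsilon-o(1)$ for infinitely many $d$. This contradicts Condition A$(\delta)$. ∎

### Proof of the Corollary

Up to a constant, the log-likelihood of $b$ is $-D(b)/2$, with $V$ in place of $\widehat V$. A matrix $b$ of rank at most one that comes within $r^{1+\gamma}$ of the maximum therefore satisfies $D(b)\le D(\beta)+2r^{1+\gamma}$.

By Proposition 1, outside an event whose probability tends to zero uniformly, every such $b$ has
$$L(b)\le Cr\log r+8r^{1+\gamma}.$$
Choose $\gamma'$ with $\gamma<\gamma'<\delta/(2+2\delta)$. The last bound is below $r^{1+\gamma'}$ for large $r$, so Theorem 1 with exponent $\gamma'$ proves the claim. ∎

### Proof of Theorem 2

Put $d=\lfloor(u/5)^{1/2}\rfloor$. Then $5d^2\le u$ and $25d^4\le r$, while $r=O(d^4)$. Also $u^{1+\gamma}\le M/100$ for large $r$, because $M\ge d^{2+\delta}$ and $\gamma<\delta/2$.

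Apply Lemma 1. Since $Q\le2d$, we have $d^2Q^2+M\le r$. Split a vector $\theta\in\mathbb R^r$ into a block $\theta^{(1)}$ of length $d^2Q^2$, a block $\theta^{(2)}$ of length $M$, and unused coordinates. Define
$$(F\theta)_l=\mathrm{vec}(G_l)^T\theta^{(1)}+\theta^{(2)}_l.$$
Then $F$ depends only on the $G_l$, and $\|F\|^2\le M(2Q^4+1)\le r^4$.

Under the planted law, take $\theta^{(1)}=\mathrm{vec}(oo^T)$, $\theta^{(2)}=(w_1,\dots,w_M)^T$, and zeros elsewhere. Then $F\theta=\mu$. The first block has $d^2$ nonzero entries.

By Lemma 1(b), the number of nonzero defects is bounded by a binomial variable with mean at most $2\eta M\le2d^2+2$. It is therefore at most $4d^2$ with probability $1-o(1)$. On this event, $\theta$ has at most $5d^2\le u$ nonzero entries, and $\|\theta\|^2\le d^2+4d^2Q^2\le r$.

Apply Lemma 2 under Design II with $\Sigma_\varepsilon=\mathrm{diag}(1,\dots,r)$. The coordinate axes that support $\beta=\sigma\theta/\sqrt n$ span a reducing subspace of $\Sigma_\varepsilon$ of dimension at most $u$. Hence $(\beta,\Sigma_b)\in\mathcal P'_r$.

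The test in Step 3 of the proof of Theorem 1 now applies with this $F$, this $\Sigma_\varepsilon$, and $u^{1+\gamma}$ in place of $r^{1+\gamma}$. If the conclusion failed, that test would contradict Condition B$(\delta)$. ∎
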